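\documentclass[a4paper,DIV=11,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{textalgorithm}[theorem]{Algorithm}

\begin{document}

\title{Kernel-based estimation of generator and\\ Schrödinger eigenvalues at the optimal rate $1/M$}
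\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods approximate the Koopman generator and the Schrödinger operator from the values of their coefficients at $M$ random points. The underlying empirical operators converge at the Monte Carlo rate $M^{-1/2}$. We show that the same data determine isolated eigenvalues much more accurately. We construct an estimator that finds the exact number of eigenvalues in a given disc and whose eigenvalue error is a product of two approximation errors, with no Monte Carlo term. For a self-adjoint operator with bounded coefficients whose eigenfunctions lie in the reproducing kernel Hilbert space, this yields the rate $1/M$ in every dimension. The result extends to non-reversible dynamics, defective eigenvalues, unbounded coefficients, and eigenfunctions outside that space. Lower bounds show that the rates for eigenvalues and eigenfunctions are minimax optimal over a two-parameter scale of regularity classes, including their dependence on the confidence level.
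\end{abstract}

\section{Introduction}

The slow time scales of a diffusion process and the energy levels of a quantum system are isolated eigenvalues of a second-order differential operator $\T$. Klus, Nüske, and Hamzi~\cite{KNH} proposed to compute them in a reproducing kernel Hilbert space (RKHS), using $M$ sample points and the coefficients of $\T$ at these points. Their main convergence result \cite[Lemma~3.8]{KNH} assumes independent samples, bounded coefficients, and bounded kernel derivatives. It states that the two empirical operators defining their eigenvalue problem converge in the Hilbert--Schmidt norm at the rate $M^{-1/2}$. They also show that solutions of the limiting problem in a dense RKHS are eigenfunctions of $\T$ \cite[Proposition~3.9]{KNH}. Neither statement bounds the error of a computed eigenvalue or excludes spurious ones.

A kernel approach with known coefficients was analyzed further in \cite{Hou}. For reversible diffusions, Pillaud-Vivien and Bach~\cite{PB} obtained the dimension-free rate $M^{-1/4}$, and Kostic et al.~\cite{Kostic} proved spectral bounds that exclude spurious eigenvalues, with rates no faster than $M^{-1/2}$. These two papers do not use the drift. When only the points are observed, the order $M^{-1/2}$ is a true barrier, as shown for weighted Laplacians by Chaubet and Divol~\cite{CD}. Faster rates are known in special situations, for instance for kernel collocation of certain operators on compact manifolds \cite{HRW}, and for ground state energies on an interval or a cube when the algorithm may choose the points \cite{PW,PT}. Those rates depend on the dimension and on the particular setting.

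We work with the data of the general case of \cite{KNH}: the coefficients are known at the sample points, and the sampling distribution is unknown. This is the situation in a molecular simulation that records the forces. Our contributions are as follows.
\begin{itemize}[itemsep=0ex,topsep=0.5ex]
\item We construct a kernel-based estimator for the spectrum of $\T$ in a disc and bound its error (Theorem~\ref{thm:main}). With high probability, it finds all eigenvalues with their algebraic multiplicities and no others. Self-adjointness, ellipticity, a compact resolvent, and bounded coefficients are not required.
\item Under the boundedness assumptions of \cite[Lemma~3.8]{KNH}, the eigenvalue error is $O(M^{-(\theta+\theta^\sharp)/2})$, where $\theta$ and $\theta^\sharp$ measure the regularity of the eigenproblem and of a dual problem (Corollary~\ref{cor:rates}). For self-adjoint operators with eigenfunctions in the RKHS, this is $O(1/M)$, with no logarithmic factor.
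\item We prove matching lower bounds for all $0<\theta^\sharp\le\theta\le1$ (Theorem~\ref{thm:lower}).
\end{itemize}

The estimator differs from the algorithm in \cite{KNH} and builds on several known ideas. That an accurate trial function reduces the sampling error of an eigenvalue is the zero-variance principle of quantum Monte Carlo \cite{AC}, and kernel control variates use the same effect for integrals \cite{OGC}. Products of primal and dual errors are familiar from Galerkin methods \cite{BO}. Our first stage is inspired by spectral dichotomy \cite{Mal} and by residual tests for spurious eigenvalues \cite{CT}. Our second stage is Newton's method for invariant subspaces \cite{Cha}, with each linear system solved by one pass of averaged stochastic gradient descent \cite{PJ,BM,BBG}. The key point is that one such pass leaves a residual of order $M^{-1/2}$ whose component along the adjoint eigenfunctions is of order $M^{-1}$, although the adjoint operator is never evaluated.

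Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:method} presents the algorithm and its analysis, Section~\ref{sec:appl} gives examples, and Section~\ref{sec:concl} lists open questions. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Spectral subspaces and reproducing kernel Hilbert spaces}
\label{sec:setting}

All spaces are complex. A row $V=[v_1,\dots,v_p]$ of functions carries the Euclidean combination of the norms of its entries. Operators act on it entrywise, and matrices multiply it from the right. We write $|\cdot|$ for Euclidean and Frobenius norms, and $V^*U=\int V(x)^*U(x)\,\dd\mu(x)$ for Gram matrices. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[tb]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{ll}
\hline
$\phi,\ \dd\phi$ & features representing $f(x)$ and $(\T f)(x)$\\
$K,\ \chi,\ \omega$ & cutoff level, its indicator, and the discarded tail\\
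$P,\ \E,\ p$ & spectral projection, its range, and its rank\\
$\eta,\ \eta^\sharp$ & primal and dual approximation errors\\
$N$ & effective dimension\\
$\ell$ & confidence parameter\\
\hline
\end{tabular}
\end{table}

\subsection{Operators and data}

Let $\mu$ be a probability measure on $\mathbb{X}\subset\R^d$, and let $\T$ be a closed, densely defined operator on $L^2_\mu$. Its domain $\mathcal D$ carries the graph norm $\norm{f}_\T^2=\norm f_\mu^2+\norm{\T f}_\mu^2$. Let $\HH\subset\mathcal D$ be a separable RKHS with kernel $k$. We assume that there are measurable maps $\phi,\dd\phi\colon\mathbb X\to\HH$ with
\[
f(x)=\ip{f}{\phi(x)}_\HH,\qquad(\T f)(x)=\ip{f}{\dd\phi(x)}_\HH\qquad(f\in\HH),
\]
and that $\kappa(x)^2=\norm{\phi(x)}_\HH^2+\norm{\dd\phi(x)}_\HH^2$ is $\mu$-integrable. The main example is
\begin{equation}\label{eq:op}
\T f=-\frac12\sum_{i,j=1}^da_{ij}\,\partial_i\partial_jf-b\cdot\nabla f+Wf,
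\end{equation}
which includes negative Koopman generators and Schrödinger operators. For real coefficients and $k\in C^4$, one obtains $\dd\phi(x)$ by applying \eqref{eq:op} to the first argument of $k(x,\cdot)$, see \cite{KNH,Zhou}. The data are independent samples $x_1,\dots,x_M\sim\mu$ together with $\dd\phi(x_m)$, that is, with the coefficients at these points.

To allow unbounded coefficients, we fix $K>0$, let $\chi$ be the indicator of $\{\kappa\le K\}$, and fix a number
\[
\omega\ge\int(1-\chi)\,\kappa^2\,\dd\mu.
\]
Under the assumptions of \cite[Lemma~3.8]{KNH} for the general case, $\kappa$ is bounded and we can take $\chi=1$ and $\omega=0$.

\subsection{Invariant pairs}

We seek the spectrum of $\T$ in a given disc. After an affine change of $\T$, this is the unit disc. We assume throughout that, for some $R\ge1$,
\[
\sup_{|z|=1}\norm{(\T-z)^{-1}}\le R,\qquad\text{and that}\qquad P=\frac1{2\pi i}\oint_{|z|=1}(z-\T)^{-1}\dd z
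\]
has finite rank $p\ge0$. The spectrum outside the disc is arbitrary. Let $\E$ and $\E^*$ be the ranges of $P$ and $P^*$. An \emph{invariant pair} $(\Psi,\Lambda)$ consists of a basis $\Psi$ of $\E$ and the matrix $\Lambda$ with $\T\Psi=\Psi\Lambda$. The eigenvalues of $\Lambda$ are those of $\T$ in the disc, with their algebraic multiplicities.

\begin{definition}
The space $\E^\sharp$ is the span of the entries of all $Z\in\mathcal D^p$ such that $\T Z-Z\Lambda\in(\E+\E^*)^p$.
\end{definition}

This space contains $\E$ and does not depend on the invariant pair. By \eqref{eq:sylv} below, it is finite-dimensional, and $\E^\sharp=\E$ whenever $\E^*=\E$, for example if $\T$ is self-adjoint. If $p=1$, with eigenvalue $\lambda$ and right and left eigenfunctions $\psi$ and $\psi^*$, then $\E^\sharp$ consists of all $h$ with $(\T-\lambda)h\in\operatorname{span}\{\psi,\psi^*\}$.

\subsection{Approximation errors and effective dimension}

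\begin{definition}
For $t>0$, let
\[
\eta(t)=\max_{g\in\E,\ \norm g_\T\le1}\ \min_{f\in\HH}\big(\norm{g-f}_\T^2+t\norm f_\HH^2\big)^{1/2},
\]
and define $\eta^\sharp(t)$ in the same way with $\E^\sharp$ in place of $\E$. Let $N(t)$ be the least $N\ge1$ such that, for $\mu$-almost every $x$ and all $f,g\in\HH$,
\begin{equation}\label{eq:N}
\chi(x)\,|(\T f-g)(x)|^2\le N\big(\norm{\T f-g}_\mu^2+t\norm f_\HH^2+t\norm g_\HH^2\big).
\end{equation}
\end{definition}

The minimizer in the definition of $\eta$ is linear in $g$, and we denote it by $\Pi_tg$. The functions $\eta\le\eta^\sharp\le1$ are nondecreasing. They tend to zero as $t\to0$ if $\HH$ is dense in $\mathcal D$. If $\E\subset\HH$, then $\eta(t)=O(\sqrt t)$, and likewise for $\E^\sharp$. The number $N(t)$ is an analogue of the maximal leverage in kernel regression \cite{RCR}. By the Cauchy--Schwarz inequality, $N(t)\le K^2/t$ for $t\le K^2$.

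\section{Kernel-based estimation of eigenvalues and eigenfunctions}
\label{sec:method}

We split the data into four batches $X_1,\dots,X_4$ of size $n=\lfloor M/4\rfloor$. The method uses a confidence parameter $\ell\ge1$, a regularization parameter $\eps_0>0$, and a threshold $\tau>0$. We set
\[
\eps=K^2\ell/n+\omega.
\]
Dividing $k$, $\omega$, $\eps$, and $\eps_0$ by $K^2$ leaves the values $\eta(\eps)$, $\eta^\sharp(\eps)$, $\eta(\eps_0)$, and $N(\eps_0)$ unchanged. We therefore take $K=1$ in the algorithm, in the lemmas, and in the proof of Theorem~\ref{thm:main}.

\subsection{Localization of the spectrum}

The elements of $\E$ are the initial values of the decaying solutions of $u_{j+1}=\T u_j$. We test this property on the first batch. Let $\ip fg_n=\frac1n\sum_{x\in X_1}\chi(x)f(x)\overline{g(x)}$ and $J=\lceil\log^2(e/\eps_0)\rceil$. For $f\in\HH$, define
\begin{equation}\label{eq:q}
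q(f)=\min\Big\{\sum_{j=0}^{J-1}\big(\norm{\T u_j-u_{j+1}}_n^2+\eps_0\norm{u_j}_\HH^2\big):\ u_j\in\HH,\ u_0=f,\ u_J=0\Big\}.
\end{equation}
This is a bounded, coercive Hermitian form on $\HH$. Let $\nu_1\le\nu_2\le\dots$ be its eigenvalues relative to the finite-rank form $\norm\cdot_n^2$, and let $\widehat p$ be the number of indices with $\nu_j\le\tau^2$. We collect the corresponding $\ip\cdot\cdot_n$-orthonormal eigenfunctions in $V_0=[v_1,\dots,v_{\widehat p}]$ and set $[\Theta_0]_{ij}=\ip{\T v_j}{v_i}_n$.

\subsection{Newton sweeps and numerical algorithm}

The second batch defines the normalization map
\[
\Y(U)=\frac1n\sum_{x\in X_2}\chi(x)\,V_0(x)^*U(x),\qquad U\in\HH^{\widehat p}.
\]
A Newton step from an approximate pair $(V,\Theta)$ asks for $w=(U,D)\in\HH^{\widehat p}\times\C^{\widehat p\times\widehat p}$ with $\T U-U\Theta-VD=0$ and $\Y(U)=\Y(V)$. Accordingly, we put
\begin{gather*}
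A(x)w=\big(\chi(x)(\T U-U\Theta-VD)(x),\ \Y(U)\big),\qquad y=\big(0,\Y(V)\big),\\
\norm w^2=2\big(1+|\Theta|+\norm\Y\big)^2\norm U_\HH^2+2\norm V_\HH^2|D|^2.
\end{gather*}
This Hilbert norm is chosen so that
\begin{equation}\label{eq:contr}
\norm{A(x)}\le1\qquad\text{and}\qquad|(\T U-U\Theta-VD)(x)|\le\kappa(x)\norm w.
\end{equation}
Given a batch $x_1,\dots,x_n$ and an initial value $w_0$, a \emph{sweep} computes
\begin{equation}\label{eq:sgd}
w_t=w_{t-1}-\frac1{n\eps}A(x_t)^*\big(A(x_t)w_{t-1}-y\big),\qquad\bar w=(U,D)=\frac1n\sum_{t=0}^{n-1}w_t,
\end{equation}
and returns the pair $(U,\Theta+D)$.

\begin{textalgorithm}\label{alg}
The estimator is computed in four steps.
\begin{enumerate}[itemsep=0ex,topsep=0.5ex]
\item Compute $\widehat p$ and $(V_0,\Theta_0)$ from $X_1$. Stop if $\widehat p=0$.
\item Compute $\Y$ from $X_2$.
\item If $\eps<\eps_0$, obtain $(V_1,\Theta_1)$ from $(V_0,\Theta_0)$ by a sweep through $X_3$ with $w_0=0$. Otherwise set $(V_1,\Theta_1)=(V_0,\Theta_0)$.
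\item Obtain $(\widehat V,\widehat\Theta)$ from $(V_1,\Theta_1)$ by a sweep through $X_4$ with $w_0=(V_1,0)$.
\end{enumerate}
Each eigenpair $(\widehat\lambda,u)$ of $\widehat\Theta$ gives the approximate eigenpair $(\widehat\lambda,\widehat Vu)$ of $\T$.
\end{textalgorithm}

Components orthogonal to all $\phi(x_m)$ and $\dd\phi(x_m)$ only increase the penalty in \eqref{eq:q}, and the sweeps do not create such components. Hence the algorithm needs only the Gram matrix of these features, which consists of kernel derivatives up to order four. Given this matrix, step~1 costs $O(JM^3)$ operations by block elimination, and a sweep costs $O(M^2)$ for fixed $\widehat p$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $R$ and $p$, with the following property. Let
\[
s=\eta\big(\min\{\eps,\eps_0\}\big)+\eta(\eps_0)^2,\qquad\beta=\max\big\{1,\sqrt{\eps/\eps_0}\big\},
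\]
and suppose that
\begin{equation}\label{eq:hyp}
\begin{gathered}
\eps\le K^2,\qquad8\omega\le\eps_0\le K^2,\qquad n\ge600\,N(\eps_0)\big(\ell+\log N(\eps_0)\big),\\
\tau\le c,\qquad\beta\,\eta(\eps_0)\le c\,\tau.
\end{gathered}
\end{equation}
Then, with probability at least $1-11e^{-\ell}$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0ex,topsep=1ex]
\item The number of eigenvalues is correct: $\widehat p=p$.
\item If $p\ge1$, then $\Psi=P\widehat V$ is a basis of $\E$ with $\frac14I\preceq\Psi^*\Psi\preceq4I$, and the invariant pair $(\Psi,\Lambda)$ satisfies
\[
\norm{\widehat V-\Psi}_\T\le Cs,\qquad|\widehat\Theta-\Lambda|\le Cs\,\big(\eta^\sharp(\eps)+\beta s\big).
\]
\end{enumerate}
\end{theorem}

For $p=1$, the quantity $|\widehat\Theta-\Lambda|$ is the eigenvalue error. If $\T$ is self-adjoint, then $\Lambda$ is diagonalized by a matrix of condition number at most four. The Bauer--Fike theorem and continuity then match the eigenvalues of $\widehat\Theta$ and $\Lambda$ within $C|\widehat\Theta-\Lambda|$. For defective eigenvalues, the bound carries over to the coefficients of the characteristic polynomial, in particular to the mean of the eigenvalues.

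\begin{corollary}\label{cor:rates}
Suppose that $\kappa\le K$ and that, for some $0<\theta\le1$ and $0\le\theta^\sharp\le\theta$,
\begin{equation}\label{eq:class}
\eta(t)\le Bt^{\theta/2},\qquad\eta^\sharp(t)\le Bt^{\theta^\sharp/2}\qquad(t>0).
\end{equation}
Choose $\omega=0$, $\eps_0=600K^2(\ell+\log n)/n$, and $\tau=1/\log(M/\ell)$. There is $C'=C'(R,p,K,B,\theta)$ such that, for $M\ge C'\ell$ and with probability at least $1-11e^{-\ell}$, we have $\widehat p=p$ and
\[
\norm{\widehat V-\Psi}_\T\le C'\Big(\frac\ell M\Big)^{\theta/2},\qquad|\widehat\Theta-\Lambda|\le C'\Big(\frac\ell M\Big)^{(\theta+\theta^\sharp)/2}.
\]
In particular, $|\widehat\Theta-\Lambda|\le C'\ell/M$ if $\E^\sharp\subset\HH$. For self-adjoint $\T$, this only requires that the eigenfunctions spanning $\E$ belong to $\HH$.
\end{corollary}

\begin{proof}
For large $M/\ell$ we have $\eps\le\eps_0\le1200K^2\sqrt{\ell/n}\le K^2$, so $\beta=1$. The bound $N(\eps_0)\le K^2/\eps_0\le n$ gives the condition on $n$ in \eqref{eq:hyp}. Since $\eta(\eps_0)=O((\ell/M)^{\theta/4})$, the conditions involving $\tau$ hold as well, and $s=O((\ell/M)^{\theta/2})$.
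\end{proof}

These parameters do not depend on $R$, $p$, $B$, $\theta$, or $\theta^\sharp$. The dimension $d$ enters the bounds only through the listed constants.

The proof of Theorem~\ref{thm:main} rests on three lemmas, which are proved in Appendix~\ref{sec:proofs}. We assume \eqref{eq:hyp} with $K=1$ and write $\eta_0=\eta(\eps_0)$. Constants $C$ may change from line to line. They depend only on $R$ and $p$, and not on the constant $c$, which we decrease finitely many times.

\begin{lemma}\label{lem:pilot}
With probability at least $1-3e^{-\ell}$, we have $\widehat p=p$ and, if $p\ge1$, the following. The row $V_0$ satisfies $\frac12I\preceq V_0^*V_0\preceq2I$, the row $\Psi_0=PV_0$ belongs to an invariant pair $(\Psi_0,\Lambda_0)$, and
\begin{gather}
\norm{V_0-\Psi_0}_\T+|\Theta_0-\Lambda_0|+\sqrt{\eps_0}\norm{V_0}_\HH+\sqrt\eps\norm{\chi(\T V_0-V_0\Theta_0)}_\infty\le C\eta_0,\label{eq:pilot}\\
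|\Y(U)-V_0^*U|\le C\sqrt\eps\norm U_\HH\quad(U\in\HH^p),\qquad\norm\Y\le C.\label{eq:Y}
\end{gather}
\end{lemma}

The gain over the Monte Carlo rate comes from the additional factor $\sqrt\eps$ in the last estimate of the next lemma.

\begin{lemma}\label{lem:sgd}
Let $A(x)$ be a measurable family of contractions between separable Hilbert spaces, and let $n\eps\ge1$. Run \eqref{eq:sgd} with independent $x_t\sim\mu$. For any fixed $w_\star$, put $\zeta=Aw_\star-y$ and $\sigma=\norm\zeta_\mu+\sqrt\eps\norm\zeta_\infty+\sqrt\eps\norm{w_0-w_\star}$. With probability at least $1-4e^{-n\eps}$,
\[
\norm{A\bar w-y}_\mu\le8\sigma,\qquad\sqrt\eps\norm{\bar w-w_\star}\le3\sigma,\qquad\Big\lVert\int A^*(A\bar w-y)\,\dd\mu\Big\rVert\le23\sqrt\eps\,\sigma.
\]
\end{lemma}

\begin{lemma}\label{lem:sweep}
Assume the conclusions of Lemma~\ref{lem:pilot}, and consider a sweep from $(V,\Theta)$ through a fresh batch. Let $(\Psi,\Lambda)$ be an invariant pair with $\norm{\Psi-V_0}_\mu\le\frac1{16}$, and suppose that $\delta=\norm{V-\Psi}_\T+|\Theta-\Lambda|$ is sufficiently small in terms of $R$ and $p$. For any fixed $w_\star=(F,D_\star)$, put $h_\star=\T F-F\Theta-VD_\star$ and
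\[
\sigma=\norm{h_\star}_\mu+\sqrt\eps\norm{\chi h_\star}_\infty+|\Y(F-V)|+\sqrt\eps\norm{w_0-w_\star}.
\]
With probability at least $1-4e^{-\ell}$, the average $\bar w=(U,D)$ satisfies
\begin{gather}
\norm{U-F}_\T+|D-D_\star|+\sqrt\eps\norm{U-F}_\HH\le C\sigma,\label{eq:strong}\\
\norm{P(\T U-U\Theta-VD)}_\mu\le C\sigma\big(\eta^\sharp(\eps)+\delta+\sqrt\eps\norm V_\HH\big).\label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:pilot} once and Lemma~\ref{lem:sweep} at most twice, each time conditionally on the earlier batches. The total failure probability is at most $11e^{-\ell}$. Part (i) is contained in Lemma~\ref{lem:pilot}, so let $p\ge1$. Note that $s\le2\eta_0$ is small.

We claim that after step~3 there is an invariant pair $(\Psi_1,\Lambda_1)$ with $\norm{\Psi_1-V_0}_\mu\le C\eta_0$ and
\begin{equation}\label{eq:step3}
\begin{gathered}
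\norm{V_1-\Psi_1}_\T+|\Theta_1-\Lambda_1|+\sqrt\eps\norm{\chi(\T V_1-V_1\Theta_1)}_\infty\le Cs,\\
\sqrt\eps\norm{V_1}_\HH\le C\beta s.
\end{gathered}
\end{equation}
If $\eps\ge\eps_0$, this is \eqref{eq:pilot}. If $\eps<\eps_0$, then \eqref{eq:pilot} and \eqref{eq:Y} give $|\Y(V_0)-V_0^*\Psi_0|\le C\eta_0$. Hence $\Psi_1=\Psi_0(V_0^*\Psi_0)^{-1}\Y(V_0)$ belongs to an invariant pair with
\[
V_0^*\Psi_1=\Y(V_0),\qquad\norm{V_0-\Psi_1}_\T+|\Theta_0-\Lambda_1|\le C\eta_0.
\]
Apply Lemma~\ref{lem:sweep} with $F=\Pi_\eps\Psi_1$ and $D_\star=\Lambda_1-\Theta_0$. Then
\begin{align*}
h_\star&=\T(F-\Psi_1)-(F-\Psi_1)\Theta_0+(\Psi_1-V_0)D_\star,\\
\Y(F-V_0)&=\big(\Y(F)-V_0^*F\big)+V_0^*(F-\Psi_1),
\end{align*}
so $\norm{h_\star}_\mu+|\Y(F-V_0)|\le C(\eta(\eps)+\eta_0^2)=Cs$. By \eqref{eq:contr} and \eqref{eq:pilot},
\[
\sqrt\eps\norm{\chi h_\star}_\infty\le\sqrt\eps\norm{w_\star}\le C\sqrt\eps\norm F_\HH+C\sqrt{\eps_0}\norm{V_0}_\HH\,\eta_0\le Cs.
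\]
Thus $\sigma\le Cs$, and \eqref{eq:strong} bounds $\norm{V_1-\Psi_1}_\T+|\Theta_1-\Lambda_1|+\sqrt\eps\norm{V_1}_\HH$ by $Cs$. The supremum norm in \eqref{eq:step3} is at most $C\norm{V_1}_\HH$, which proves the claim.

For step~4, apply Lemma~\ref{lem:sweep} with $w_\star=w_0=(V_1,0)$. Now $h_\star=\T V_1-V_1\Theta_1$, so $\sigma+\delta\le Cs$ by \eqref{eq:step3}. With $D=\widehat\Theta-\Theta_1$, estimate \eqref{eq:strong} gives $\norm{\widehat V-V_1}_\T+|D|\le Cs$. For $\Psi=P\widehat V$, it follows that
\[
\norm{\widehat V-\Psi}_\T=\norm{(I-P)(\widehat V-\Psi_1)}_\T\le Cs,\qquad\norm{\Psi-V_0}_\mu\le C\eta_0\le\tfrac1{16}.
\]
The second inequality implies $\frac14I\preceq\Psi^*\Psi\preceq4I$. Finally, $P$ commutes with $\T$, and therefore
\[
\Psi(\Lambda-\widehat\Theta)=P(\T\widehat V-\widehat V\widehat\Theta)=P(\T\widehat V-\widehat V\Theta_1-V_1D)-P(\widehat V-V_1)D.
\]
By \eqref{eq:weak} and \eqref{eq:step3}, the first term on the right has norm at most $Cs(\eta^\sharp(\eps)+\beta s)$. The second has norm at most $Cs^2$.
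\end{proof}

\subsection{Optimality}

The rates of Corollary~\ref{cor:rates} cannot be improved, even in one dimension, for a fixed kernel, and with $\mu$ known.

\begin{theorem}\label{thm:lower}
Let $\mathbb X=\R$, let $k(x,x')=1+(3+3|x-x'|+|x-x'|^2)e^{-|x-x'|}$, and let $0<\theta^\sharp\le\theta\le1$. There are a probability measure $\mu$ and constants $R,K,B,c'>0$ with the following property. For $1\le\ell\le c'M$, there are two operators of the form \eqref{eq:op} that satisfy the assumptions of Corollary~\ref{cor:rates} with $p=1$ and such that, for any estimators $\widehat\lambda$ and $\widehat\psi$ with $\norm{\widehat\psi}_\mu=1$, each of the events
\[
|\widehat\lambda-\lambda|\ge c'\Big(\frac\ell M\Big)^{(\theta+\theta^\sharp)/2},\qquad\min_{\psi\in\E}\norm{\widehat\psi-\psi}_\mu\ge c'\Big(\frac\ell M\Big)^{\theta/2}
\]
has probability at least $\frac12e^{-\ell}$ under one of the two operators. If $\theta=\theta^\sharp$, both operators are self-adjoint.
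\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}. Taking $\theta=1$ and $\theta^\sharp$ small shows that the dual space is indispensable. For non-self-adjoint operators, $\E\subset\HH$ alone gives the rate $M^{-1/2}$ and no better power.

\section{Applications}
\label{sec:appl}

In the examples, $\ell$ and a sufficiently small $\tau$ are fixed, and constants may depend on the operator and the kernel.

\subsection{Molecular dynamics}

\begin{example}\label{ex:torus}
Let $\T$ be a uniformly elliptic operator \eqref{eq:op} with smooth coefficients on the unit torus, for instance the negative generator of a non-reversible diffusion. Let $\mu$ have a smooth positive density, and let $\HH$ be the Sobolev space $H^{r+2}$ with $r>d/2$. By elliptic regularity, $\E^\sharp\subset C^\infty\subset\HH$. The Cauchy--Schwarz inequality for Fourier series gives
\[
\norm h_\infty^2\le Ct^{-d/(2r)}\big(\norm h_\mu^2+t\norm h_{H^r}^2\big)\qquad(0<t\le1),
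\]
so $N(t)\le Ct^{-d/(2r)}$. We may thus take $\omega=0$ and $\eps_0=C(\log M/M)^{2r/d}$. For large $M$, we get $s\le C\sqrt{\eps_0}$ and $\beta s\le C\sqrt\eps$, and Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:sob}
|\widehat\Theta-\Lambda|\le CM^{-1/2}(\log M/M)^{r/d}=o(1/M).
\end{equation}
\end{example}

\begin{example}
On $\R^d$, let the coefficients grow at most polynomially, let $\mu$ have exponential tails, and let $k\in C^4$ be a Matérn kernel. Then $\omega=1/M$ is admissible with $K$ a power of $\log M$. Suppose that the functions in $\E^\sharp$ and their derivatives grow at most polynomially, as is the case for a reversible Ornstein--Uhlenbeck process. Cutting them off smoothly at radius $C\log(1/t)$ gives $\eta^\sharp(t)\le C\sqrt t\log^C(1/t)$ for small $t$. With $\eps_0$ as in Corollary~\ref{cor:rates}, we obtain $|\widehat\Theta-\Lambda|\le C(\log M)^C/M$.
\end{example}

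\begin{remark}
Suppose that the data form a stationary trajectory with marginal $\mu$, and that its coefficient of absolute regularity at lag $j$ is at most $C_1e^{-j/j_0}$, with $C_1\ge1$. Keep every $j$th point, where $j=\lceil j_0(\ell+\log(C_1M))\rceil$. By induction on the number of retained points, their joint law is within total variation distance $MC_1e^{-j/j_0}\le e^{-\ell}$ of the product law. The upper bounds therefore hold with $\lfloor M/j\rfloor$ in place of $M$ and failure probability $12e^{-\ell}$. The rate $1/M$ becomes $\log M/M$.
\end{remark}

\subsection{Quantum mechanics}

\begin{example}
Let $\T=-\Delta+W$ on the unit torus, with $\mu$ uniform and $\HH=H^{r+2}$ for an integer $r>d/2$. Let $W$ range over the real functions in a small ball of $H^r$ around zero. Then $p=1$, and the ground state with mean one solves $\psi=1-(-\Delta)^{-1}(W-\lambda)\psi$, where the inverse annihilates constants. As $H^r$ is an algebra, this equation is a contraction in both $L^2$ and $H^{r+2}$. Hence $\psi$ is bounded in $\HH$, the bound \eqref{eq:sob} holds uniformly in $W$, and $\lambda=\int W\psi=\int W+O(\norm W_\infty^2)$.

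Bakhvalov's argument \cite{Bak}, used for eigenvalues in \cite{PW}, shows that \eqref{eq:sob} is optimal here up to the logarithm. Divide the torus into $m^d$ cubes, where $m=\lceil(2M)^{1/d}\rceil$. Place in each cube a rescaled copy of a fixed smooth nonnegative bump, with height $c_1m^{-r}$ for a small $c_1$ and with an independent random sign. The data leave at least $M$ signs undetermined. Their contribution to $\int W$ lies in any given interval of length $c_2m^{-r-d}\sqrt M$ with probability at most $\frac12$, for a small $c_2$. Since $m^{-2r}=o(M^{-1/2-r/d})$, every estimator has, for some $W$, an error at least of order $M^{-1/2-r/d}$ with probability at least $\frac12$.
\end{example}

\begin{example}
On the three-dimensional torus with uniform $\mu$, let $W$ be real and bounded apart from finitely many Coulomb singularities. Then $\mathcal D=H^2$. Take any $C^4$ kernel whose RKHS is dense in $H^2$, such as a periodized Gaussian. The choices $K=M^{1/3}$, $\omega=C/K$, and $\eps_0=CM^{-1/3}\log M$ satisfy \eqref{eq:hyp} for large $M$, and $s\to0$. Thus the algorithm counts the eigenvalues correctly and converges, although the potential is unbounded and the eigenfunctions need not lie in $\HH$.
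\end{example}

\section{Conclusion}
\label{sec:concl}

When the coefficients of a differential operator are known at random points, the rate $M^{-1/2}$ of the empirical operators does not limit the accuracy of eigenvalue estimates. For bounded features, the minimax eigenvalue rate on the classes \eqref{eq:class} with $\theta^\sharp>0$ is $M^{-(\theta+\theta^\sharp)/2}$. It is attained without knowledge of the regularity, the multiplicity, or the adjoint operator.

The analysis assumes exact coefficient values, and it would be useful to quantify the effect of an estimated drift. We also do not know whether the logarithm for trajectory data can be removed, or whether a method without sample splitting, such as the original algorithm of \cite{KNH}, attains the same rates.

\appendix
\section{Proofs}
\label{sec:proofs}

We use three concentration inequalities. Here $L>0$, and $\mathbb E_{t-1}$ denotes conditional expectation given the past.
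\begin{enumerate}[label=(I\arabic*),itemsep=0.5ex]
\item Let $0\le\xi_t\le b$ be adapted, $S=\sum\xi_t$, and $\widetilde S=\sum\mathbb E_{t-1}\xi_t$. Each of the bounds $S\le2\widetilde S+bL$ and $\widetilde S\le2S+2bL$ holds with probability at least $1-e^{-L}$. This follows from Markov's inequality, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.
\item Let $m_t$ be martingale differences in a separable Hilbert space with $\norm{m_t}\le b$ and $\sum\mathbb E_{t-1}\norm{m_t}^2\le v$ almost surely. Then $\norm{\sum m_t}\le\sqrt{2vL}+bL$ with probability at least $1-2e^{-L}$ \cite[Theorem~3.4]{Pin}.
\item Let $S_m$ be independent, centered, self-adjoint operators with $\norm{S_m}\le b$, and let $\mathcal V=\sum\mathbb ES_m^2$ be of trace class with $\norm{\mathcal V}\le v$. For $u\ge\sqrt v+b/3$,
\[
\mathbb P\Big(\big\lVert\textstyle\sum S_m\big\rVert>u\Big)\le8\,(1+\tr\mathcal V/v)\exp\Big(-\dfrac{u^2}{2v+2bu/3}\Big).
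\]
For matrices, this is \cite[Theorem~7.7.1]{Tropp} applied to $\pm S_m\oplus0$ with the variance bound $\mathcal V\oplus v$. The operator case follows by finite-dimensional compression.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
\emph{Comparison of norms.} Write $N=N(\eps_0)$. Let $\Sigma$ be the operator on $\HH\oplus\HH$ with quadratic form $\norm{\T f-g}_\mu^2$, and put
\[
\xi(x)=\chi(x)(\Sigma+\eps_0)^{-1/2}\big(\dd\phi(x),-\phi(x)\big).
\]
Then $\norm\xi^2\le N$ and $\mathbb E\,\xi\otimes\xi\preceq I$. Apply (I3) to $S_m=\xi(x_m)\otimes\xi(x_m)-\mathbb E\,\xi\otimes\xi$ with $b=N$, $v=nN$, and $u=n/8$. Since $\tr\mathcal V\le nN^2$, the failure probability is at most $16Ne^{-n/(134N)}\le e^{-\ell}$. Moreover, $\norm{(1-\chi)(\T f-g)}_\mu^2\le\omega(\norm f_\HH^2+\norm g_\HH^2)$ and $\omega\le\eps_0/8$. Outside the failure event, we therefore have, for all $f,g\in\HH$,
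\begin{equation}\label{eq:rel}
\big|\norm{\T f-g}_n^2-\norm{\T f-g}_\mu^2\big|\le\tfrac14\big(\norm{\T f-g}_\mu^2+\eps_0\norm f_\HH^2+\eps_0\norm g_\HH^2\big).
\end{equation}
Consequently, the sum in \eqref{eq:q} lies between $\frac12$ and $\frac32$ times the same sum with $\norm\cdot_\mu$ in place of $\norm\cdot_n$.

\emph{No spurious eigenvalues.} For a sequence as in \eqref{eq:q}, put
\[
u(z)=\sum_{j<J}z^{-j-1}u_j,\qquad r(z)=\sum_{j<J}z^{-j-1}(\T u_j-u_{j+1}).
\]
Then $(\T-z)u(z)=r(z)-f$. Applying $(\T-z)^{-1}$ and integrating over the unit circle gives
\[
(I-P)f=\frac1{2\pi i}\oint(\T-z)^{-1}r(z)\,\dd z.
\]
On the circle, the resolvent maps $L^2_\mu$ to $\mathcal D$ with norm at most $3R$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{eq:qlow}
\norm{(I-P)f}_\T^2+\eps_0\norm f_\HH^2\le Cq(f).
\end{equation}
If $\widehat p>p$, the span of $V_0$ contains an $f$ with $Pf=0$, $\norm f_n=1$, and $q(f)\le\tau^2$. Then \eqref{eq:rel} and \eqref{eq:qlow} give $1\le C\tau^2$, which is false for small $c$. Thus $\widehat p\le p$, and we may assume $p\ge1$ from now on.

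\emph{No missing eigenvalues.} Put $\rho=1-1/(2R)$. By a Neumann series, the resolvent is bounded by $2R$ on $\rho\le|z|\le1$. Integrating $z^j(z-\T)^{-1}$ over $|z|=\rho$ shows that $\norm{\T^j\psi}_\T\le C\rho^j$ for $\psi\in\E$ with $\norm\psi_\mu=1$. Inserting $u_j=\Pi_{\eps_0}\T^j\psi$ for $j<J$ into \eqref{eq:q} gives
\[
q(\Pi_{\eps_0}\psi)\le C(\eta_0^2+\rho^{2J}).
\]
Our choice of $J$ ensures $\rho^{2J}\le C\eps_0$. Also, $\norm f_\T^2\le(1+\omega)\norm f_\HH^2\le2\norm f_\HH^2$, so the triangle inequality gives $1\le\eta_0+\sqrt{2/\eps_0}\,\eta_0$ and hence $\eps_0\le9\eta_0^2$. Thus $q(\Pi_{\eps_0}\psi)\le C\eta_0^2$, whereas $\norm{\Pi_{\eps_0}\psi}_n^2\ge\frac12$ by \eqref{eq:rel} for small $c$. The min--max principle yields $\nu_p\le C\eta_0^2\le\tau^2$, and so $\widehat p=p$.

\emph{Error bounds.} By \eqref{eq:qlow} and the bound on $\nu_p$, we have $\norm{V_0-\Psi_0}_\T+\sqrt{\eps_0}\norm{V_0}_\HH\le C\eta_0$. For $f=V_0u$ with $|u|=1$, estimate \eqref{eq:rel} gives $|1-\norm f_\mu^2|\le\frac14\norm f_\mu^2+C\eta_0^2$. Hence $\frac12I\preceq V_0^*V_0\preceq2I$, the row $\Psi_0$ is a basis of $\E$, and $|\Lambda_0|\le C$. Since $V_0$ is orthonormal for $\ip\cdot\cdot_n$, Bessel's inequality and \eqref{eq:rel} give
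\[
|\Theta_0-\Lambda_0|\le\norm{\T V_0-V_0\Lambda_0}_n\le C\eta_0.
\]
By \eqref{eq:N}, $\norm{\chi(\T V_0-V_0\Theta_0)}_\infty\le C\sqrt N\eta_0$. As $\eps N\le\ell N/n+\omega/\eps_0\le1$, this proves \eqref{eq:pilot}.

\emph{Normalization.} We have $[\Y(U)]_{ij}=\ip{u_j}{Y_i}_\HH$, where $Y=\frac1n\sum_{x\in X_2}\chi(x)\phi(x)V_0(x)\in\HH^p$. Given $X_1$, the summands are independent. Their second moment is at most $2p$, and their norm is at most $\norm{V_0}_\HH\le C\beta\eta_0/\sqrt\eps\le C/\sqrt\eps$. By (I2) and $\ell/n\le\eps$, we get $\norm{Y-\mathbb EY}_\HH\le C\sqrt\eps$ with probability at least $1-2e^{-\ell}$. The mean of $\Y(U)$ is $V_0^*(\chi U)$, which differs from $V_0^*U$ by at most $C\sqrt\omega\norm U_\HH$. Since $\omega\le\eps\le1$, this proves \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
We combine the energy inequality of online least squares \cite{CLW} with the telescoping argument for averaged iterates \cite{PJ}. Put $L=n\eps\ge1$, $r_t(x)=A(x)w_{t-1}-y$, and $d_t=w_t-w_\star$. Since $A(x)d_{t-1}=r_t(x)-\zeta(x)$,
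\begin{align*}
\norm{d_t}^2&\le\norm{d_{t-1}}^2-\tfrac2L\operatorname{Re}\ip{r_t(x_t)}{r_t(x_t)-\zeta(x_t)}+\tfrac1L|r_t(x_t)|^2\\
&\le\norm{d_{t-1}}^2-\tfrac1{2L}|r_t(x_t)|^2+\tfrac2L|\zeta(x_t)|^2.
\end{align*}
Let $\Omega_t$ be the event $\sum_{i\le t}|\zeta(x_i)|^2\le3n\sigma^2$. By (I1) with $b=\sigma^2/\eps$, we have $\mathbb P(\Omega_n)\ge1-e^{-L}$. On $\Omega_t$, summation gives
\begin{equation}\label{eq:energy}
\norm{d_t}^2\le\frac{7\sigma^2}\eps,\qquad\sum_{i\le t}|r_i(x_i)|^2\le14n\sigma^2,\qquad\norm{r_{t+1}}_\infty\le\norm{d_t}+\norm\zeta_\infty\le\frac{4\sigma}{\sqrt\eps}.
\end{equation}
The first of these bounds yields the second assertion on $\Omega_n$.

Next, apply (I1) to $\xi_t=\mathbf 1_{\Omega_{t-1}}|r_t(x_t)|^2\le16\sigma^2/\eps$. On $\Omega_n$, except on an event of probability $e^{-L}$,
\begin{equation}\label{eq:var}
\sum_{t\le n}\norm{r_t}_\mu^2\le28n\sigma^2+32n\sigma^2=60n\sigma^2.
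\end{equation}
Since $A\bar w-y=\frac1n\sum_tr_t$, convexity gives the first assertion.

Finally, let $I_t$ be the indicator of $\Omega_{t-1}\cap\{\sum_{i\le t}\norm{r_i}_\mu^2\le60n\sigma^2\}$, which depends only on $x_1,\dots,x_{t-1}$. The martingale differences
\[
m_t=I_t\Big(A(x_t)^*r_t(x_t)-\int A^*r_t\,\dd\mu\Big)
\]
satisfy (I2) with $b=8\sigma/\sqrt\eps$ and $v=60n\sigma^2$. Hence $\norm{\sum m_t}\le19n\sqrt\eps\,\sigma$, except with probability $2e^{-L}$. If $\Omega_n$ and \eqref{eq:var} hold, then all $I_t$ equal one, and summing \eqref{eq:sgd} gives
\[
\int A^*(A\bar w-y)\,\dd\mu=\eps\,(w_0-w_n)-\frac1n\sum_tm_t.
\]
By \eqref{eq:energy}, the first term has norm at most $4\sqrt\eps\,\sigma$. This proves the third assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
\emph{The exact linearization.} For any invariant pair, define
\[
\mathcal SZ=\T Z-Z\Lambda,\qquad\mathcal RG=\frac1{2\pi i}\oint_{|z|=1}(\T-z)^{-1}G\,(z-\Lambda)^{-1}\dd z.
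\]
Both maps commute with $P$. Writing $\mathcal SZ=(\T-z)Z+Z(z-\Lambda)$ under the integral, we find
\begin{equation}\label{eq:sylv}
\mathcal S\mathcal RG=(I-P)G,\qquad\mathcal R\mathcal SZ=(I-P)Z.
\end{equation}
In the situation of the lemma, $\frac14I\preceq\Psi^*\Psi\preceq4I$. Hence $\Lambda$, $(V_0^*\Psi)^{-1}$, and $(z-\Lambda)^{-1}$ for $|z|=1$ are bounded by $C$, and $\norm{\mathcal RG}_\T\le C\norm G_\mu$. Consider
\[
\mathcal N(U,D)=(\mathcal SU-\Psi D,\ V_0^*U),
\]
which maps $\mathcal D^p\times\C^{p\times p}$ to $(L^2_\mu)^p\times\C^{p\times p}$. Write $U=U'+\Psi Q$ with $PU'=0$, and $PG=\Psi G'$. By \eqref{eq:sylv}, the equation $\mathcal N(U,D)=(G,H)$ is equivalent to
\[
U'=\mathcal R(I-P)G,\qquad Q=(V_0^*\Psi)^{-1}(H-V_0^*U'),\qquad D=\Lambda Q-Q\Lambda-G'.
\]
Thus $\mathcal N$ is invertible, and $\norm{\mathcal N}+\norm{\mathcal N^{-1}}\le C$.

\emph{Proof of \eqref{eq:strong}.} We regard matrices as constant functions. By \eqref{eq:contr}, \eqref{eq:Y}, and $\omega\le\eps$, every $w=(E,H)\in\HH^p\times\C^{p\times p}$ satisfies
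\begin{equation}\label{eq:AN}
\norm{Aw-\mathcal Nw}_\mu\le C\sqrt\eps\norm w+\delta\big(\norm E_\mu+|H|\big).
\end{equation}
For small $\delta$, the bound on $\mathcal N^{-1}$ then gives
\[
\norm E_\T+|H|\le C\big(\norm{Aw}_\mu+\sqrt\eps\norm w\big).
\]
Lemma~\ref{lem:sgd} applies with $n\eps\ge\ell$, and its parameter $\sigma$ is at most twice the present one. It shows that the right-hand side is at most $C\sigma$ for $w=\bar w-w_\star$. As $\norm E_\HH\le\norm w$, this proves \eqref{eq:strong}.

\emph{Proof of \eqref{eq:weak}.} Put $h=\T U-U\Theta-VD$ and $\sigma^\sharp=\eta^\sharp(\eps)+\delta+\sqrt\eps\norm V_\HH$. Since $\norm{P^*}\le R$, it suffices to show that $|\ip hG_\mu|\le C\sigma\sigma^\sharp$ for all $G\in(\E^*)^p$ with $\norm G_\mu=1$.

Let $(Z,H)=\mathcal N^{-1}(G,0)$. Then $\norm Z_\T+|H|\le C$ and $\mathcal SZ=G+\Psi H$, so the entries of $Z$ lie in $\E^\sharp$. Put $w'=(\Pi_\eps Z,H)$ and $e=Aw'-(G,0)$. The definition of $\eta^\sharp$ and \eqref{eq:AN} give
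\[
\sqrt\eps\norm{w'}\le C\sigma^\sharp,\qquad\norm e_\mu\le\norm{Aw'-\mathcal Nw'}_\mu+\norm{\mathcal N(\Pi_\eps Z-Z,0)}_\mu\le C\sigma^\sharp.
\]
The first component of $A\bar w-y$ is $\chi h$. By the third and first estimates of Lemma~\ref{lem:sgd},
\[
|\ip{\chi h}G_\mu|=\Big|\Big\langle\int A^*(A\bar w-y)\,\dd\mu,\ w'\Big\rangle-\ip{A\bar w-y}e_\mu\Big|\le C\sigma\sigma^\sharp.
\]
The first component of $Aw'$ vanishes where $\chi=0$, so $\norm{(1-\chi)G}_\mu\le\norm e_\mu\le C\sigma^\sharp$. By \eqref{eq:contr}, we also have $\norm{(1-\chi)h}_\mu\le\norm{h_\star}_\mu+\sqrt\omega\norm{\bar w-w_\star}\le C\sigma$. Hence $|\ip{(1-\chi)h}G_\mu|\le C\sigma\sigma^\sharp$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb the potential in a region that the sample misses with probability at least $e^{-\ell}$. In this proof, constants are independent of $\ell$ and $M$. The kernel is a constant plus a Matérn kernel. It is of class $C^4$ with bounded derivatives, and $\HH=\C\oplus H^3(\R)$ with an equivalent norm.

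\emph{The first operator.} Put $\alpha=2/(\theta+\theta^\sharp)$ and $g=(\theta-\theta^\sharp)/(\theta+\theta^\sharp)\in[0,1)$, so that $\alpha\theta=1+g$ and $\alpha\theta^\sharp=1-g$. Let $\mu$ have the density $\rho\propto\cosh^{-2\alpha}$, and define
\[
\psi_0=\cosh^{\alpha(1-\theta)},\qquad\psi_0^*=\cosh^{\alpha(1-\theta^\sharp)},\qquad\mathcal Gv=-\cosh^2\cdot(v'\sech^2)',\qquad\T_0f=\psi_0\,\mathcal G(f/\psi_0).
\]
The coefficients of $\T_0$ are polynomials in $\tanh$, and we take the domain $\{f:f,f',f''\in L^2_\mu\}$. Multiplication by $\rho^{1/2}$ makes $\T_0$ unitarily equivalent to
\[
\big[-(\partial+g\tanh)^2+1\big]-2\sech^2\qquad\text{on }L^2(\R),\text{ with domain }H^2(\R).
\]
For $g=0$, this is a self-adjoint Pöschl--Teller operator. The quadratic form of the bracket has real part $\norm{f'}^2+\norm f^2-g^2\norm{f\tanh}^2\ge(1-g^2)\norm f^2$, and $\sech^2$ is relatively compact. By the analytic Fredholm theorem, the spectrum of $\T_0$ in $\operatorname{Re}z<1-g^2$ consists of isolated eigenvalues of finite multiplicity.

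Nonconstant solutions of $\mathcal Gv=0$ grow like $e^{2|x|}$, while $\rho^{1/2}\psi_0\propto\cosh^{-1-g}$. Hence $\ker\T_0$ is spanned by $\psi_0$. Since $\psi_0\psi_0^*\rho\propto\sech^2$, the function $\psi_0^*\in L^2_\mu$ is orthogonal to the range of $\T_0$ but not to $\psi_0$. Thus $0$ is algebraically simple. Fix $r_0>0$ such that the disc $|z|\le r_0$ contains no other spectrum.

\emph{The second operator.} Choose $L$ with $\mu(|x|>L)=\ell/(2M)$. Then $e^{-2\alpha L}\asymp\ell/M$, and $L$ is large if $c'$ is small. Put $\lambda_1=c_0e^{-2L}$ with a small constant $c_0$, and let $v$ be the even solution of $\mathcal Gv=\lambda_1v$ with $v(0)=1$. It satisfies
\[
v'(x)=-\lambda_1\cosh^2x\int_0^xv\sech^2.
\]
By continuation from $x=0$, we get $\frac12\le v\le1$ on $|x|\le L+1$. On this interval, the last identity and the differential equation give
\begin{equation}\label{eq:v}
\tfrac14\lambda_1\sinh^2x\le1-v(x)\le\tfrac12\lambda_1\sinh^2x,\qquad|v^{(j)}(x)|\le C\lambda_1e^{2|x|}\quad(j=1,2,3).
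\end{equation}
Let $0\le\zeta\le1$ be smooth, equal to one on $(-\infty,0]$, and zero on $[1,\infty)$. Define
\[
\tilde v=1+(v-1)\,\zeta(|x|-L),\qquad W_1=\lambda_1-\mathcal G\tilde v/\tilde v,\qquad\T_1=\T_0+W_1.
\]
Then $W_1=0$ on $[-L,L]$ and $\T_1(\psi_0\tilde v)=\lambda_1\psi_0\tilde v$. By \eqref{eq:v}, the norms of $\tilde v-1$ in $C^3$ and $H^3$ and the norm $\norm{W_1}_\infty$ are at most $Cc_0$. Fix $c_0$ so small that $\T_1$ has a uniformly bounded resolvent on $|z|=r_0$ and a spectral projection of rank one, with eigenvalue $\lambda_1$. Our two operators are $\T_0/r_0$ and $\T_1/r_0$. They satisfy $p=1$ with uniform $R$ and $K$.

\emph{Verification of \eqref{eq:class}.} We treat $\T_1$; the case of $\T_0$ corresponds to $\tilde v=1$ and $\lambda_1=0$. With $\psi=\psi_0\tilde v$, $\psi^*=\psi_0^*\tilde v$, and $m=\tilde v^2\sech^2\propto\psi\psi^*\rho$, we have
\[
(\T_1-\lambda_1)(\psi u)=-\psi\,m^{-1}(mu')'.
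\]
Hence $\psi$ spans $\E$ and $\psi^*$ spans $\E^*$. If $g=0$, then $\E^\sharp=\E$. If $g>0$, put $b_0=\int m\cosh^{2g}/\int m$ and define the even function $u$ by
\[
u(0)=0,\qquad m(x)u'(x)=\int_x^\infty m\,(\cosh^{2g}-b_0).
\]
Then $h=\psi u$ solves $(\T_1-\lambda_1)h=\psi^*-b_0\psi$, and $\psi$ and $h$ span $\E^\sharp$. As $\cosh^{2g}$ is not constant on $[0,1]$, the norm of $\psi^*-b_0\psi$ is bounded below. Applying $\T_1-\lambda_1$ therefore shows that elements of $\E^\sharp$ with unit graph norm have bounded coordinates in this basis. Since $m\asymp e^{-2|x|}$, we have $|u^{(j)}|\le Ce^{2g|x|}$ for $j\le3$, and so
\[
|\psi^{(j)}|\le Ce^{\alpha(1-\theta)|x|},\qquad|h^{(j)}|\le Ce^{\alpha(1-\theta^\sharp)|x|}\qquad(j\le3).
\]
Suppose that $|f^{(j)}|\le Ce^{\alpha(1-\vartheta)|x|}$ for $j\le3$ and some $0<\vartheta<1$. For $t<1$, let $f_t=f\,\zeta(|x|-L_t)$ with $e^{-2\alpha L_t}=t$. Then
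\[
\norm{f-f_t}_{\T_1}+\sqrt t\norm{f_t}_{H^3}\le Ce^{-\alpha\vartheta L_t}=Ct^{\vartheta/2}.
\]
In the remaining case $\theta=1$, the function $\psi=\tilde v$ is bounded in $\HH$. This proves \eqref{eq:class} for $t<1$, and for $t\ge1$ it follows from $\eta^\sharp\le1$.

\emph{Separation.} The eigenvalues differ by $\lambda_1/r_0\asymp(\ell/M)^{(\theta+\theta^\sharp)/2}$. By \eqref{eq:v}, the function $1-\tilde v$ is at most $\lambda_1$ on $[0,1]$ and at least a positive constant on $[L-1,L]$. For large $L$ and every $z\in\C$, the function $|\tilde v-z|$ is therefore bounded below on one of these intervals. Since $\psi_0^2\rho\asymp e^{-2\alpha\theta|x|}$, the sine of the angle between $\psi_0$ and $\psi_0\tilde v$ in $L^2_\mu$ is at least a constant times $e^{-\alpha\theta L}\asymp(\ell/M)^{\theta/2}$.

With probability $(1-\ell/(2M))^M\ge e^{-\ell}$, all samples lie in $[-L,L]$, and the two operators then produce the same data. On this event, any estimate of the eigenvalue errs by at least half the separation for one of them, and the same is true for the eigenspace. The theorem follows.
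\end{proof}

\end{document}
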